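# Gradient descent ascent on Riemannian manifolds cycles only along flats

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks whether gradient descent ascent can cycle in the curved directions of a Riemannian manifold. We answer this for geodesic convex-concave objectives with a saddle point. On Hadamard manifolds, every trajectory of the flow is asymptotic to a trajectory of a bilinear game on a pair of flats, and we determine the largest possible dimension of a limit set. For real-analytic objectives on arbitrary complete analytic manifolds, we prove a splitting theorem: one nonconvergent trajectory forces both manifolds to have a Euclidean factor and the objective to have a decoupled bilinear summand. Analytic games therefore always converge when one player lives on a hyperbolic space, and on positive definite matrices only the determinant can oscillate. We also give a curvature criterion for strict stability and last-iterate guarantees for the discrete method.

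## 1 Introduction

Gradient descent ascent is the basic method for min-max problems in adversarial learning, robust estimation, and constrained optimization. Its best-known failure occurs already for convex-concave objectives. For $f(x,y)=xy$, the flow circles the saddle point and the discrete iterates spiral away from it. Last-iterate guarantees thus usually assume some strict convexity or modify the method.

On Riemannian manifolds, Han et al. (2023a) develop a stability theory for timescale-separated Riemannian gradient descent ascent (TSRGDA). Their criterion depends only on the Jacobian at an equilibrium, so curvature does not appear in it. Their model games on the symmetric positive definite (SPD) manifold (Proposition 4 in that paper) also have a special feature. In each of them, the players interact only through $\log\det(\mathbf X)\log\det(\mathbf Y)$, and $\log\det$ is the coordinate on the Euclidean factor of the manifold. This suggests a question:

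*is the log-determinant coupling merely a convenient example, or is flatness necessary for two players to circle a saddle point?*

We show that flatness is necessary for geodesic convex-concave objectives. Our contributions are the following.

- On Hadamard manifolds, we prove that every limit set is a torus coming from a bilinear game on flats. Its dimension is at most the smaller of the two flat ranks, and a $C^\infty$ objective attains this bound on every pair of Hadamard manifolds.
- We prove that an analytic game has a nonconvergent trajectory if and only if it splits off a Euclidean bilinear game. No curvature bound, strict convexity, or genericity is assumed. On SPD manifolds, the log-determinant coupling is the only obstruction to convergence.
- For $C^4$ objectives that are convex-concave only near a critical point, we show that curvature of either sign restricts the imaginary spectrum of the Jacobian. This fails for $C^3$ objectives.
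- For objectives without a bilinear summand, we obtain polynomial last-iterate rates in the analytic case. For $C^2$ objectives with a unique saddle point on Hadamard manifolds, we show that small constant stepsizes keep the iterates bounded.

The table gives the largest dimension of a limit set when both players use the listed manifold and $d\ge2$. A zero means that every trajectory of every such game converges.

| Manifold | $C^\infty$ objectives | Analytic objectives |
|---|---|---|
| Euclidean space $\mathbb R^d$ | $d$ | $d$ |
| Hyperbolic space $\mathbb H^d$ | $1$ | $0$ |
| SPD manifold $\mathbb S^d_{++}$ | $d$ | $1$ |
| $\{\mathbf X\in\mathbb S^d_{++}:\det\mathbf X=1\}$ | $d-1$ | $0$ |

## 2 Related works

In the **Euclidean space**, the descent ascent flow goes back to Arrow et al. (1958), and limit sets of nonexpansive semigroups are studied by Dafermos & Slemrod (1973). The closest work to ours is Holding & Lestas (2021). They show that limiting trajectories of convex-concave games solve a linear equation, and they describe these trajectories explicitly for analytic Lagrangians with linear constraints. Our Lemma 2 adapts their argument to manifolds. The restrictions that such trajectories impose on the geometry, and the splitting of the objective, are to our knowledge new. Wang & Chizat (2023) characterize when the Jacobian has imaginary eigenvalues and show that a nonzero diagonal Hessian block generically excludes them. Without convexity, attracting cycles occur already in the plane (Hsieh et al., 2021).

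On **Riemannian manifolds**, Zhang et al. (2022) and Jordan et al. (2022) treat geodesic convex-concave problems by extragradient steps or averaging, and Han et al. (2023b) by Hamiltonian methods. Jordan et al. (2022) and Cai et al. (2023) prove last-iterate convergence of plain descent ascent under strong monotonicity. Isobe & Shimoyama (2025) construct the flow in metric spaces and prove its contraction property, with convergence in the strongly convex-concave case. The local analyses of Han et al. (2023a) and Zhang (2025) are spectral. In geometry, affine functions are known to force product structures (Innami, 1982; Lytchak & Schroeder, 2007). Our main step is to show that a cycle produces such functions.

## 3 Preliminaries and notations

Let $\mathcal M=\mathcal M_x\times\mathcal M_y$ be a product of complete connected Riemannian manifolds without boundary. A *Hadamard manifold* is, in addition, simply connected with nonpositive sectional curvature. Unless stated otherwise, we make the following assumption.

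**Assumption 1.** The function $f:\mathcal M\to\mathbb R$ is $C^2$ and geodesic convex-concave, i.e., $\mathrm{Hess}_xf\succeq0\succeq\mathrm{Hess}_yf$ everywhere. The set $S$ of saddle points is nonempty.

Here $(x^*,y^*)$ is a saddle point if $f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)$ for all $x,y$. Under Assumption 1, saddle points and critical points coincide. We call a game *analytic* if $f$ and both metrics are real analytic.

The continuous and discrete TSRGDA dynamics are
$$\dot z=G(z),\qquad z_{k+1}=\mathrm{Exp}_{z_k}(\eta_kG(z_k)),\qquad G=(-\tau\,\mathrm{grad}_xf,\ \mathrm{grad}_yf).\tag{1}$$
Dividing the metric of $\mathcal M_x$ by $\tau$ reduces (1) to $\tau=1$ and preserves all our hypotheses. **We set $\tau=1$, and the results apply to every $\tau>0$.** We denote the flow by $\Phi_t$ and the set of limit points of $\Phi_t(z)$ as $t\to\infty$ by $\Omega(z)$.

At a critical point $z^*=(x^*,y^*)$, let $H_x=\mathrm{Hess}_xf(z^*)$, $H_y=\mathrm{Hess}_yf(z^*)$, $B=\mathrm{grad}^2_{xy}f(z^*)$, and
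$$J=\boldsymbol\nabla G(z^*)=\begin{pmatrix}-H_x&-B\\B^\dagger&H_y\end{pmatrix},\qquad J_0=\begin{pmatrix}0&-B\\B^\dagger&0\end{pmatrix}.$$
The point $z^*$ is *strictly stable* if all eigenvalues of $J$ have negative real part. A *bilinear trajectory* is a solution $\xi(t)=(u(t),v(t))$, $t\ge0$, of $\dot\xi=J_0\xi$. It is a descent ascent trajectory of $\langle u,Bv\rangle$ on $T_{z^*}\mathcal M$.

**Definition 1** (Flat rank and Euclidean dimension). The *flat rank* $\mathrm{rk}(\mathcal N)$ of a Hadamard manifold is the largest dimension of a subspace $U\subseteq T_p\mathcal N$, over all $p$, such that $\mathrm{Exp}_p$ preserves distances near the origin of $U$. The *Euclidean dimension* $\mathrm e(\mathcal N)$ of a complete manifold is the dimension of its space of affine (geodesic linear) functions modulo constants.

Equivalently, $\mathrm e(\mathcal N)$ is the dimension of the largest Euclidean factor of $\mathcal N$. A negatively curved Hadamard manifold of dimension at least two has $\mathrm{rk}=1$ and $\mathrm e=0$. With the affine-invariant metric, $\mathbb S^d_{++}$ has $\mathrm{rk}=d$ and $\mathrm e=1$, and its affine functions are $c\log\det+c'$.

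**Other notations.** We write $a\wedge b=\min\{a,b\}$, $\mathsf R$ for the curvature tensor of $\mathcal M_x$, and $\mathcal B_\rho$ for the closed ball of radius $\rho$ around $z^*$. Without a subscript, $\mathrm{Exp}$ and $\mathrm{Log}$ are based at $x^*$, $y^*$, or $z^*$. A torus of dimension zero is a point.

## 4 Limit sets on Hadamard manifolds

We first show that whatever motion survives in the limit is Euclidean and bilinear.

**Theorem 1** (Cycles are flat). *Let $\mathcal M_x,\mathcal M_y$ be Hadamard manifolds and let $z\in\mathcal M$. There exist a saddle point $z^*$, subspaces $U\subseteq T_{x^*}\mathcal M_x$ and $V\subseteq T_{y^*}\mathcal M_y$ of equal dimension, and convex neighborhoods $D_x\subseteq U$, $D_y\subseteq V$ of the origins such that:*

*(1) $\mathrm{Exp}$ preserves distances on $D_x\times D_y$;*

*(2) $f(\mathrm{Exp}\,u,\mathrm{Exp}\,v)=f(z^*)+\langle u,Bv\rangle$ on $D_x\times D_y$;*

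*(3) $\mathrm{dist}(\Phi_t(z),\mathrm{Exp}\,\xi(t))\to0$ for a bilinear trajectory $\xi(t)\in D_x\times D_y$ with time average zero.*

*In particular, $\Omega(z)$ is a torus of dimension at most $\mathrm{rk}(\mathcal M_x)\wedge\mathrm{rk}(\mathcal M_y)$.*

Thus, if one of the two manifolds is negatively curved, every trajectory approaches a point or a periodic orbit, whatever the dimensions. The bound is always attained.

**Proposition 1** (Sharpness). *For any Hadamard manifolds and any $1\le m\le\mathrm{rk}(\mathcal M_x)\wedge\mathrm{rk}(\mathcal M_y)$, some $C^\infty$ function satisfying Assumption 1 has an $m$-dimensional torus as a limit set.*

## 5 Splitting of analytic min-max problems

The cycles in Proposition 1 need only small flats, such as geodesic segments in $\mathbb H^d$. For analytic games, a cycle has global consequences.

**Definition 2** (Splitting). The function $f$ *splits with order $m$* if there are isometries $\mathcal M_x\cong\mathbb R^m\times\mathcal N_x$ and $\mathcal M_y\cong\mathbb R^m\times\mathcal N_y$ under which
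$$f\big((a,\tilde x),(b,\tilde y)\big)=\sum_{i=1}^m\omega_ia_ib_i+\tilde f(\tilde x,\tilde y),\qquad\omega_i>0.\tag{2}$$
The factors $\mathcal N_x,\mathcal N_y$ may be points. We call $f$ *bilinear-free* if it does not split with any order $m\ge1$.

If $\mathrm e(\mathcal M_x)\wedge\mathrm e(\mathcal M_y)=0$, then every function is bilinear-free.

**Theorem 2** (Splitting theorem). *For an analytic game, the following are equivalent: (1) every trajectory of the flow converges to a saddle point; (2) the flow has no nonconstant periodic orbit; and (3) $f$ is bilinear-free. Moreover, every analytic game has a decomposition (2), with $0\le m\le\mathrm e(\mathcal M_x)\wedge\mathrm e(\mathcal M_y)$, in which every trajectory of $\tilde f$ converges.*

**Corollary 1.** *Consider an analytic game.*

*(1) If one of the two manifolds has no Euclidean factor, every trajectory converges to a saddle point.*

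*(2) On $\mathbb S^d_{++}\times\mathbb S^{d'}_{++}$, let $\bar{\mathbf X}=\mathbf X/\det(\mathbf X)^{1/d}$ and $\bar{\mathbf Y}=\mathbf Y/\det(\mathbf Y)^{1/d'}$. Then $(\bar{\mathbf X}(t),\bar{\mathbf Y}(t))$ converges along every trajectory. A nonconvergent trajectory exists if and only if, for some $c\ne0$, $\alpha,\beta\in\mathbb R$, and $\tilde f$,*
$$f(\mathbf X,\mathbf Y)=c\,(\log\det\mathbf X-\alpha)(\log\det\mathbf Y-\beta)+\tilde f(\bar{\mathbf X},\bar{\mathbf Y}).$$

**Remark 1.** These results use the min-max structure, and monotonicity of $-G$ is not enough. The generator of the rotations of $\mathbb H^2$ about a point is an analytic monotone vector field whose orbits are circles. On $\mathbb H^{2k}$, rotations produce $k$-dimensional limit tori.

## 6 Stability and convergence of TSRGDA

### 6.1 Curvature and strict stability

Although curvature does not appear in $J$, it restricts which operators $J$ can occur. In this subsection we drop Assumption 1. The objective may be nonconvex-nonconcave away from $z^*$, and the manifolds may be, for example, spheres.

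**Theorem 3** (Curvature constrains the Jacobian). *Let $f$ be $C^4$ and geodesic convex-concave near a critical point $z^*$. Then*
$$\langle\mathsf R(u_1,u_2)u_3,Bv\rangle=0\qquad\text{for all }u_1,u_2,u_3\in\ker H_x,\ v\in\ker H_y.\tag{3}$$
*Suppose further that no sectional curvature of $\mathcal M_x$ vanishes at $x^*$. Then:*

*(1) $J$ has at most one pair $\pm\mathrm i\omega$ of nonzero imaginary eigenvalues, and it has none unless $\dim\ker H_x=1$;*

*(2) if $J$ is invertible and $\dim\ker H_x\neq1$, then $z^*$ is strictly stable;*

*(3) every trajectory starting near $z^*$ approaches a critical point or a periodic orbit.*

**Remark 2.** Han et al. (2023a, Proposition 11) prove strict stability for all $\tau$ when $H_x\succ0\succ H_y$. Claim (2) gives the same conclusion at nondegenerate critical points where $H_x$ has a kernel of dimension two or more. In Euclidean space this is false, as $f(x,y)=\langle x,y\rangle$ shows.

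**Proposition 2** (Four derivatives are needed). *On any manifolds, for any $z^*$ and any linear map $B:T_{y^*}\mathcal M_y\to T_{x^*}\mathcal M_x$, there is a $C^3$ function, geodesic convex-concave near $z^*$, with critical point $z^*$, cross-derivative $B$, and $H_x=0$, $H_y=0$.*

### 6.2 Convergence of discrete dynamics

If $f$ splits, a step of size $\eta$ multiplies $a_i^2+b_i^2$ by $1+\eta^2\omega_i^2$. From almost every starting point, no stepsize sequence then gives convergence to a saddle point, and every constant stepsize gives unbounded iterates. The next two results are converses.

**Theorem 4** (Last-iterate convergence). *Let the game be analytic and bilinear-free, and fix $z^*\in S$ and $\rho>0$. There exist $C,\delta>0$ and $\theta\in(0,1]$ such that the following hold for all $z_0\in\mathcal B_\rho$.*

*(1) For $t>0$, the point $\Phi_t(z_0)$ is within $Ct^{-\theta}$ of its limit.*

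*(2) If $\eta_k>0$, $\sum_k\eta_k=\infty$, and $\sum_k\eta_k^2\le\delta$, then the iterates (1) converge to some $z_\infty\in S$. For all $k<n$,*
$$\mathrm{dist}(z_n,z_\infty)\le C\Big(\sum_{j=k}^{n-1}\eta_j\Big)^{-\theta}+C\sum_{j\ge k}\eta_j^2 .$$

For instance, $\eta_k=\eta_0(k+1)^{-2/3}$ with small $\eta_0$ gives the rate $O(n^{-\theta/3})$, by taking $k=\lfloor n/2\rfloor$. Without analyticity cycles may exist, but they cannot be arbitrarily large.

**Theorem 5** (No outward spirals). *Let $\mathcal M_x,\mathcal M_y$ be Hadamard manifolds, and let the $C^2$ function $f$ be bilinear-free with a unique saddle point $z^*$. There is $\rho_0$ such that $\Omega(z)\subseteq\mathcal B_{\rho_0}$ for all $z\in\mathcal M$. Moreover, for every $\rho$ there is $\bar\eta>0$ such that, for all $z_0\in\mathcal B_\rho$ and all constant stepsizes $0<\eta\le\bar\eta$, the iterates eventually stay in $\mathcal B_{\rho_0+1}$.*

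## 7 Examples

Write the metric of $\mathbb H^2$ as $\cosh^2(n)\,ds^2+dn^2$ with $(s,n)\in\mathbb R^2$.

**Proposition 3** (Analytic games on the hyperbolic plane).

*(1) For an integer $\ell\ge2$, let $\varphi(s)=\int_0^s(1+\sigma^{2\ell})^{-1}d\sigma$ and $P(s,n)=\sinh^2n+(\cosh n\cosh s-1)^\ell$. The function*
$$f\big((s_1,n_1),(s_2,n_2)\big)=\varphi(s_1)\varphi(s_2)+2^{\ell+1}\big(P(s_1,n_1)-P(s_2,n_2)\big)$$
*satisfies Assumption 1, and its only saddle point $z^*$ is the origin. The Jacobian has eigenvalues $\pm\mathrm i$, and some trajectories satisfy $\mathrm{dist}(\Phi_t(z),z^*)\ge c(1+t)^{-1/(2\ell-2)}$ with $c>0$.*

*(2) The function $f((s,n),y)=sy+\sinh^2n$ is geodesic convex-concave on $\mathbb H^2\times(-2,2)$ and has nonconstant periodic orbits arbitrarily close to the origin.*

In the first example the saddle point attracts every trajectory, by Corollary 1, although it is not strictly stable. The example also shows that no exponent $\theta$ in Theorem 4 works for all objectives. The second example shows that Theorem 2 needs convex-concavity on the whole complete manifold, and that the periodic case of Theorem 3 occurs.

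## 8 Concluding remarks

For geodesic convex-concave games, persistent rotation of gradient descent ascent requires flatness. Small flats suffice for smooth objectives, while analytic objectives require Euclidean factors. On SPD manifolds, the log-determinant coupling is therefore the only analytic source of cycling.

The constants in Theorems 4 and 5 come from compactness and the Łojasiewicz inequality, and they are not explicit. Bounding them for structured objectives is open. It would also be interesting to find a quantitative form of (3) that bounds the damping from below in terms of curvature.

## A Organization of Appendix

- **Appendix B** states the standard facts we use and proves four lemmas. Lemmas 3 and 4 contain the main argument.
- **Appendices C–F** prove the results of Sections 4–7.

Throughout, we subtract a constant so that $f(z^*)=0$.

## B Useful results

### B.1 Standard facts

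**(F1)** On a Hadamard manifold, $\mathrm{Exp}_q$ is a diffeomorphism that does not decrease distances, and $\mathrm{Hess}\,\mathrm{dist}^2(q,\cdot)\succeq2\,\mathrm{id}$. The midpoint $p$ of $p_1,p_2$ satisfies
$$\mathrm{dist}^2(q,p)\le\tfrac12\mathrm{dist}^2(q,p_1)+\tfrac12\mathrm{dist}^2(q,p_2)-\tfrac14\mathrm{dist}^2(p_1,p_2).$$
For a compactly supported probability measure $\mu$, the function $q\mapsto\int\mathrm{dist}^2(q,\cdot)\,d\mu$ has a unique minimizer, at which $\int\mathrm{Log}_q\,d\mu=0$ (Karcher, 1977; Bridson & Haefliger, 1999).

**(F2)** Let $l_1,\dots,l_m$ be affine functions on a complete connected manifold $\mathcal N$ that vanish at $p$ and have orthonormal gradients there. They are affine in normal coordinates, so they are smooth, and analytic if the metric is. Their gradients are parallel. With $\tilde{\mathcal N}=\{l_1=\dots=l_m=0\}$, the map $(a,q)\mapsto\mathrm{Exp}_q(\sum_ia_i\,\mathrm{grad}\,l_i)$ is an isometry $\mathbb R^m\times\tilde{\mathcal N}\to\mathcal N$ under which $l_i=a_i$ (Innami, 1982).

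**(F3)** (Łojasiewicz inequality.) Let $D$ be an analytic function with nonempty zero set $Z$. On each compact set, $|D|\ge c\,\mathrm{dist}(\cdot,Z)^p$ for some $c>0$ and $p\ge1$ (Bierstone & Milman, 1988, Section 6).

**(F4)** (Ricci identity.) For $h\in C^3$,
$$(\boldsymbol\nabla_{u_1}\mathrm{Hess}\,h)[u_2,u_3]-(\boldsymbol\nabla_{u_2}\mathrm{Hess}\,h)[u_1,u_3]=\langle\mathsf R(u_1,u_2)\,\mathrm{grad}\,h,u_3\rangle.$$

### B.2 Limiting trajectories

Since $J_0$ is skew-adjoint, a bilinear trajectory has the form $\xi(t)=\bar\xi+\sum_{j=1}^k\xi_j(t)$. The $\xi_j$ are nonzero circular motions in orthogonal planes, with distinct frequencies $\omega_j>0$. The time average $\bar\xi=(\bar u,\bar v)$ is the orthogonal projection of $\xi(t)$ onto $\ker J_0$. Define
$$U=\mathrm{span}\{\dot u(t):t\ge0\},\qquad V=\mathrm{span}\{\dot v(t):t\ge0\}.\tag{4}$$

**Lemma 1** (Bilinear trajectories).

*(1) $BV=U$ and $B^\dagger U=V$, so $B:V\to U$ is bijective. Also, $\mathrm{span}\{u(t)\}=U+\mathbb R\bar u$ and $\mathrm{span}\{v(t)\}=V+\mathbb R\bar v$.*

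*(2) $k\le\dim U$, and the limit set of $\xi(t)$ is a torus of dimension at most $k$.*

*(3) If $\bar\xi=0$, then the origin is interior to the convex hull of $\{u(t)\}$ in $U$, and likewise for $\{v(t)\}$ in $V$.*

*Proof of Lemma 1.* (1) The values of a trigonometric polynomial have the same span as its coefficients. This gives the last two identities. It also gives $U=\mathrm{span}\{\ddot u(t)\}=BV$, and similarly $V=B^\dagger U$.

(2) The first component $u_j$ of $\xi_j$ is not identically zero, since otherwise $\dot v_j=B^\dagger u_j=0$ and $\xi_j$ would be constant. It takes values in $U$ and satisfies $BB^\dagger u_j=\omega_j^2u_j$. Hence $k\le\dim U$. The limit set of a linear flow on a product of $k$ circles is a translate of a subtorus.

(3) Otherwise, some nonzero linear functional on $U$ is nonnegative on all $u(t)$. A nonnegative trigonometric polynomial with average zero vanishes identically. This contradicts $\mathrm{span}\{u(t)\}=U$. $\square$

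Given a saddle point $z^*$, let
$$K=\{x:f(x,y^*)=0\},\qquad L=\{y:f(x^*,y)=0\},\qquad g(x,y)=f(x,y^*)-f(x^*,y).$$
Then $g\ge0$, with equality exactly on $K\times L$. The set $K$ minimizes a convex function and $L$ maximizes a concave one. Each is therefore closed and contains every geodesic segment whose endpoints it contains.

Let $\gamma:[0,1]\to\mathcal M$ be a geodesic from $z^*$ to $z=(x,y)$, with $\gamma'(1)=(p,q)$. Convexity and concavity give $f(x^*,y)\ge f(z)-\langle\mathrm{grad}_xf(z),p\rangle$ and $f(x,y^*)\le f(z)-\langle\mathrm{grad}_yf(z),q\rangle$. Hence
$$\langle G(z),\gamma'(1)\rangle\le-g(z).\tag{5}$$
Let $\mathcal A$ be the set of points $w$ for which $\mathrm{dist}(\Phi_t(w),z^*)$ is constant in $t\ge0$. The next lemma follows the arguments of Dafermos & Slemrod (1973) and Holding & Lestas (2021).

**Lemma 2** (Limiting trajectories are linear in normal coordinates).

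*(1) $\Phi_t$ is defined and $1$-Lipschitz for all $t\ge0$.*

*(2) For every $z$, we have $\Omega(z)\subseteq\mathcal A$, and some $w\in\Omega(z)$ satisfies $\mathrm{dist}(\Phi_t(z),\Phi_t(w))\to0$.*

*(3) For $w\in\mathcal A$, there is a bilinear trajectory $\xi(t)\in\ker H_x\times\ker H_y$ with $\Phi_t(w)=\mathrm{Exp}\,\xi(t)$.*

*(4) This trajectory satisfies $\mathrm{Exp}(s\xi(t))\in K\times L$ for all $s\in[0,1]$ and $t\ge0$.*

*If $f$ is convex-concave only near a critical point $z^*$, then (1)–(3) hold on a small ball around $z^*$.*

*Proof of Lemma 2.* (1) For $\zeta=(u,v)$, the cross-derivatives cancel and
$$\langle\boldsymbol\nabla_\zeta G,\zeta\rangle=-\mathrm{Hess}_xf[u,u]+\mathrm{Hess}_yf[v,v]\le0.\tag{6}$$
Along a trajectory, the field $\zeta(t)=\mathrm D\Phi_t[\zeta]$ has covariant derivative $\boldsymbol\nabla_{\zeta(t)}G$, so its norm is nonincreasing. Taking $\zeta=G$ bounds the speed, and completeness gives existence for all $t\ge0$. It also follows that $\Phi_t$ does not increase the length of any curve.

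(2) The distance to $z^*$ is nonincreasing. Thus $\Omega(z)$ is nonempty and compact, satisfies $\Phi_t(\Omega(z))=\Omega(z)$, and lies on a sphere around $z^*$. So $\Omega(z)\subseteq\mathcal A$. Let $\Phi_{t_n}(z)\to p$ with $t_n\to\infty$. Choose $w_n\in\Omega(z)$ with $\Phi_{t_n}(w_n)=p$, and pass to a subsequence with $w_n\to w$. Then
$$\mathrm{dist}(\Phi_{t_n}(z),\Phi_{t_n}(w))\le\mathrm{dist}(\Phi_{t_n}(z),p)+\mathrm{dist}(w_n,w)\to0.$$
The distance between the two trajectories is nonincreasing, which proves the claim.

(3) Write $w=\mathrm{Exp}\,\xi$ with $\|\xi\|=\mathrm{dist}(w,z^*)$. The curve $s\mapsto\Phi_t(\mathrm{Exp}(s\xi))$, $s\in[0,1]$, has speed at most $\|\xi\|$, and its endpoints are at distance $\|\xi\|$. It is therefore a geodesic of speed $\|\xi\|$. Its initial velocity is $\xi(t):=e^{tJ}\xi$. So $\Phi_t(w)=\mathrm{Exp}\,\xi(t)$ and $\|\xi(t)\|$ is constant. By (6) and semidefiniteness, $H_xu(t)=0$ and $H_yv(t)=0$. Hence $\dot\xi=J_0\xi$.

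(4) Since $\langle\dot\xi,\xi\rangle=0$, the Gauss lemma shows that $G(\Phi_t(w))=\frac d{dt}\mathrm{Exp}\,\xi(t)$ is orthogonal to the geodesic $s\mapsto\mathrm{Exp}(s\xi(t))$ at $s=1$. By (5), $\Phi_t(w)\in K\times L$, and so the whole segment lies in $K\times L$.

For the local statement, take a strongly convex ball around $z^*$ on which (6) holds. Along a radial geodesic $\gamma$, the quantity $\langle G,\gamma'\rangle$ starts at zero and is nonincreasing. The ball is thus forward invariant, and the proofs of (1)–(3) apply inside it. $\square$

### B.3 Affine functions from best responses

For $v\in T_{y^*}\mathcal M_y$, define
$$h_v(x)=\langle\mathrm{grad}_yf(x,y^*),v\rangle.$$
This is linear in $v$, with $h_v(x^*)=0$ and $\mathrm{grad}\,h_v(x^*)=Bv$. We call $v$ a *ray direction* if $\mathrm{Exp}(sv)\in L$ for all $s\ge0$. Every statement below has a symmetric version with the players exchanged.

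**Lemma 3** (Affine functions).

*(1) Each $h_v$ is affine along every geodesic segment in $K$. If $\mathrm{Exp}\,u\in K$ and $\mathrm{Exp}\,v\in L$, then*
$$\mathrm{grad}_yf(\mathrm{Exp}\,u,y^*)=B^\dagger u,\qquad\mathrm{grad}_xf(x^*,\mathrm{Exp}\,v)=Bv,\qquad f(\mathrm{Exp}\,u,\mathrm{Exp}\,v)=\langle u,Bv\rangle.$$

*(2) Let $V'$ be a subspace in which every vector is a nonnegative combination of ray directions belonging to $V'$. Then $h_v$ is affine on all of $\mathcal M_x$ for every $v\in V'$. If $v\in V'$ is a ray direction, then*
$$f(x,\mathrm{Exp}(sv))=f(x,y^*)+s\,h_v(x)\qquad\text{for all }x\in\mathcal M_x,\ s\ge0.\tag{7}$$

*Proof of Lemma 3.* (1) On $K$ we have $h_v=\lim_{s\downarrow0}f(\cdot,\mathrm{Exp}(sv))/s$, a limit of convex functions. The same holds for $h_{-v}=-h_v$, so $h_v$ is affine along segments in $K$. Hence $h_v(\mathrm{Exp}\,u)=\langle u,Bv\rangle$ for every $v$, which is the first identity. The second is symmetric. Convexity in $x$ and concavity in $y$ now give
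$$f(x^*,\mathrm{Exp}\,v)+\langle u,Bv\rangle\le f(\mathrm{Exp}\,u,\mathrm{Exp}\,v)\le f(\mathrm{Exp}\,u,y^*)+\langle B^\dagger u,v\rangle,$$
and both outer expressions equal $\langle u,Bv\rangle$.

(2) Fix any $x\in\mathcal M_x$ and write $x=\mathrm{Exp}\,u$, using completeness. For a ray direction $v$ and $s\ge0$, convexity in $x$, claim (1), and concavity in $y$ give
$$s\langle u,Bv\rangle\le f(x,\mathrm{Exp}(sv))\le f(x,y^*)+s\,h_v(x).$$
Letting $s\to\infty$ shows that the linear functional $v\mapsto h_v(x)-\langle u,Bv\rangle$ is nonnegative on ray directions. It is then nonnegative on the subspace $V'$, so it vanishes there.

For a ray direction $v\in V'$, the function $q(s)=f(x,\mathrm{Exp}(sv))-s\,h_v(x)$ is consequently concave and nonnegative on $[0,\infty)$, with $q'(0)=0$. Such a function is constant, which proves (7). It follows that $h_v=\lim_{s\to\infty}f(\cdot,\mathrm{Exp}(sv))/s$ is convex on $\mathcal M_x$. By taking nonnegative combinations, $h_v$ and $h_{-v}$ are convex for every $v\in V'$. $\square$

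**Lemma 4** (Splitting criterion). *Let $\xi(t)$ be a nonconstant bilinear trajectory. Suppose that one of the following holds:*

*(a) $\mathrm{Exp}(s\xi(t))\in K\times L$ for all $s\in\mathbb R$ and $t\ge0$;*

*(b) $\mathrm{Exp}(s\xi(t))\in K\times L$ for all $s\ge0$ and $t\ge0$, and $\bar\xi=0$.*

*Then $f$ splits with order $\dim U\ge1$, where $U$ is defined in (4).*

*Proof of Lemma 4.* We first split the manifolds. Let $V'=\mathrm{span}\{v(t)\}=V+\mathbb R\bar v$. This subspace satisfies the hypothesis of Lemma 3(2). In case (a) this is because $\pm v(t)$ are ray directions, and in case (b) it follows from Lemma 1(3).

The functions $h_v$, $v\in V$, are therefore affine, and their gradients at $x^*$ fill $BV=U$. By (F2), $\mathcal M_x\cong U\times\mathcal N_x$, with $x^*=(0,\tilde x^*)$ and $h_v(a,\tilde x)=\langle a,Bv\rangle$ for $v\in V$. Symmetrically, $\mathcal M_y\cong V\times\mathcal N_y$, with $y^*=(0,\tilde y^*)$ and $\mathrm{Exp}\,b=(b,\tilde y^*)$ for $b\in V$.

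Next, we show that every $b\in V$ is a ray direction. The projection of $V'$ to $T_{\tilde y^*}\mathcal N_y$ has dimension at most one, so $\mathrm{Exp}$ maps straight lines in $V'$ to geodesics. Thus $f(x^*,\mathrm{Exp}(\cdot))$ is concave and nonpositive on $V'$. Its zero set is convex and contains the rays that generate $V'$, so it is all of $V'$. By (7),
$$f(x,(b,\tilde y^*))=f(x,y^*)+h_b(x)\qquad\text{for all }x\in\mathcal M_x,\ b\in V.$$

We now extend this identity to every $\tilde y\in\mathcal N_y$. Let $\sigma:\mathbb R\to\mathcal N_y$ be a geodesic with $\sigma(0)=\tilde y^*$ and $\sigma(1)=\tilde y$. For fixed $x=(a,\tilde x)$, the function
$$F(b,r)=f(x,(b,\sigma(r)))-h_b(x)$$
is concave on $V\times\mathbb R$, and $F(\cdot,0)$ is constant. So $F(b,1)\ge\frac12F(2b,0)+\frac12F(0,2)$ is bounded below in $b$. A concave function on a vector space that is bounded below is constant. Hence
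$$f((a,\tilde x),(b,\tilde y))=f((a,\tilde x),(0,\tilde y))+\langle a,Bb\rangle.$$
The symmetric identity, evaluated at $b=0$, shows that $f((a,\tilde x),(0,\tilde y))$ does not depend on $a$. A singular value decomposition of the bijection $B:V\to U$ gives (2). Finally, $\dim U=\dim V\ge1$ because $\xi$ is nonconstant. $\square$

## C Proofs of Section 4

*Proof of Theorem 1.* We first choose the saddle point. By the Krylov–Bogolyubov theorem, the compact invariant set $\Omega(z)$ carries a flow-invariant probability measure $\mu$. Let $z^*$ be the minimizer of $E(q)=\int\mathrm{dist}^2(q,p)\,d\mu(p)$. Invariance and Lemma 2(1) give
$$E(\Phi_t(z^*))=\int\mathrm{dist}^2(\Phi_t(z^*),\Phi_t(p))\,d\mu(p)\le E(z^*).$$
By uniqueness of the minimizer, $z^*$ is an equilibrium and hence a saddle point.

Apply Lemma 2 at $z^*$ to obtain $w$ and $\xi(t)$, and define $U,V$ by (4). The set $\mathrm{Log}\,\Omega(z)$ is the limit set of $\xi(t)$, so each of its points projects to $\bar\xi$ in $\ker J_0$. Since $\int\mathrm{Log}\,d\mu=0$, we get $\bar\xi=0$. Set
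$$D_x=\{u\in U:\mathrm{Exp}\,u\in K\},\qquad D_y=\{v\in V:\mathrm{Exp}\,v\in L\}.$$
Claim (2) follows from Lemma 3(1), and claim (3) from Lemmas 1(1) and 2.

For $x\in K$, let $\pi(x)$ be the orthogonal projection of $\mathrm{Log}\,x$ onto $U$. By Lemma 3(1), $\langle\pi(x),Bv\rangle=h_v(x)$ for $v\in V$. Since $BV=U$, the map $\pi$ is affine along geodesics in $K$. Take $u_1,u_2\in D_x$, and let $p\in K$ be the midpoint of $\mathrm{Exp}\,u_1$ and $\mathrm{Exp}\,u_2$. Then $\pi(p)=(u_1+u_2)/2$, and (F1) gives
$$\begin{aligned}\Big\|\frac{u_1+u_2}2\Big\|^2\le\|\mathrm{Log}\,p\|^2&\le\frac{\|u_1\|^2+\|u_2\|^2}2-\frac{\mathrm{dist}^2(\mathrm{Exp}\,u_1,\mathrm{Exp}\,u_2)}4\\&\le\frac{\|u_1\|^2+\|u_2\|^2}2-\frac{\|u_1-u_2\|^2}4=\Big\|\frac{u_1+u_2}2\Big\|^2.\end{aligned}$$
Equality holds throughout. Hence $\mathrm{Exp}$ preserves distances on $D_x$, and $\mathrm{Log}\,p=(u_1+u_2)/2$. The closed set $D_x$ thus contains midpoints, so it is convex. By Lemma 1(3), it is a neighborhood of the origin in $U$.

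The same holds for $D_y$. This proves claim (1) and $\dim U\le\mathrm{rk}(\mathcal M_x)\wedge\mathrm{rk}(\mathcal M_y)$. The last assertion follows from Lemma 1(2). $\square$

*Proof of Proposition 1.* Let $F\subseteq\mathcal M_x$ be a flat totally geodesic $m$-ball centered at $x^*$, with Euclidean coordinates $s$. Using an orthonormal normal frame, extend them to Fermi coordinates $(s,n)$ near $x^*$. For a tangent vector $\zeta$ with components $(\alpha,\beta)$ in these coordinates, let
$$Q(\zeta)=|n|^2|\alpha|^2+|\beta|^2.$$

*Step 1: the Hessian of $s_i$.* On $F$, the field $\mathrm{grad}\,s_i=\partial_{s_i}$ is parallel along $F$. Also, $s_i$ is constant on normal geodesics. So $\mathrm{Hess}\,s_i=0$ at all points of $F$. For $T,T'$ tangent and $\nu$ normal to $F$, (F4) and the curvature symmetries give
$$(\boldsymbol\nabla_\nu\mathrm{Hess}\,s_i)[T,T']=\langle\mathsf R(\nu,T)\partial_{s_i},T'\rangle=-\langle\mathsf R(\partial_{s_i},T')T,\nu\rangle=0,$$
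because $F$ is totally geodesic. Thus the $(s,s)$-entries of $\mathrm{Hess}\,s_i$ are $O(|n|^2)$ and the other entries are $O(|n|)$. Near $x^*$, we obtain $|\mathrm{Hess}\,s_i[\zeta,\zeta]|\le cQ(\zeta)$ for some $c>0$.

*Step 2: a convex function vanishing on $F$.* On $F$ we have $\mathrm{Hess}\,n_j[T,T]=0$. Therefore
$$\mathrm{Hess}\,|n|^2[\zeta,\zeta]=2|\beta|^2+O\big(|n|^2|\alpha|^2+|n||\alpha||\beta|+|n||\beta|^2\big).$$
Near $x^*$, this is $O(Q)$ and is at least $|\beta|^2-c'|n|^2|\alpha|^2$ for some $c'\ge0$. Let $\lambda=c'+1$ and $p=(1+\lambda|s|^2)|n|^2$. As $(s,n)\to0$, the product rule gives
$$\mathrm{Hess}\,p[\zeta,\zeta]=\mathrm{Hess}\,|n|^2[\zeta,\zeta]+2\lambda|n|^2|\alpha|^2+o(1)\,Q(\zeta)\ge\tfrac12Q(\zeta).$$

*Step 3: extension to $\mathcal M_x$.* Choose $\epsilon>0$ so that these estimates hold on the closed ball of radius $3\epsilon$ around $x^*$. Let $\chi\ge0$ be a smooth cutoff supported in this ball and equal to $1$ on the ball of radius $2\epsilon$. Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,\epsilon^2]$ and $\psi'>0$ elsewhere. Set
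$$a_i=\chi s_i,\qquad P_x=2c\,\chi p+\Lambda\,\psi(\mathrm{dist}^2(x^*,\cdot)).$$
By (F1), the last term is convex everywhere. For large $\Lambda$, we claim that $\mathrm{Hess}\,P_x\succeq\pm\mathrm{Hess}\,a_i$ on $\mathcal M_x$. Within radius $2\epsilon$, this follows from Steps 1 and 2. On the compact annulus between radii $2\epsilon$ and $3\epsilon$, the last term has Hessian at least $2\Lambda\psi'(4\epsilon^2)\,\mathrm{id}$, which dominates the other terms. Outside radius $3\epsilon$, we have $\chi=0$. Note that $P_x\ge0$, and $P_x=0$ on the part of $F$ within radius $\epsilon$.

*Step 4: the objective.* Construct $b_i$ and $P_y$ on $\mathcal M_y$ in the same way. Take rationally independent $\omega_i>0$, and let $\Lambda'=\sum_i\omega_i(\sup|a_i|+\sup|b_i|)$. Then
$$f(x,y)=\sum_{i=1}^m\omega_ia_i(x)b_i(y)+\Lambda'\big(P_x(x)-P_y(y)\big)$$
is geodesic convex-concave, with critical point $(x^*,y^*)$. On the product of the two flat $\epsilon$-balls, the gradients of $P_x,P_y$ vanish and those of $a_i,b_i$ are the coordinate fields. The flow there is $\dot a_i=-\omega_ib_i$, $\dot b_i=\omega_ia_i$. Any small solution with all $(a_i,b_i)\ne0$ is dense in an $m$-torus. $\square$

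## D Proofs of Section 5

*Proof of Theorem 2.* Clearly (1) implies (2). If $f$ splits with order $m\ge1$, then keeping $(\tilde x,\tilde y)$ at a critical point of $\tilde f$ and rotating $(a_1,b_1)$ gives a periodic orbit. So (2) implies (3).

Assume (3). Fix $z^*\in S$, take $w\in\mathcal A$, and let $\xi(t)$ be as in Lemma 2. For each $t$, the function $s\mapsto g(\mathrm{Exp}(s\xi(t)))$ is analytic on $\mathbb R$ and vanishes on $[0,1]$. It therefore vanishes identically, which is condition (a) of Lemma 4. Since $f$ is bilinear-free, $\xi(t)$ must be constant. We have shown that
$$\mathcal A=S.\tag{8}$$
Now Lemma 2(2) gives (1).

For the last assertion, take a splitting of maximal order $m\ge0$. The coordinates $a_i$ and $b_i$ are affine, so $m\le\mathrm e(\mathcal M_x)\wedge\mathrm e(\mathcal M_y)$. By (F2), the game $\tilde f$ is analytic. It satisfies Assumption 1 and is bilinear-free by maximality. Hence its trajectories converge. $\square$

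*Proof of Corollary 1.* Claim (1) is the case $m=0$. On SPD manifolds we have $m\le1$. If $m=1$, then $a_1$ is a nonzero multiple of $\log\det\mathbf X-\alpha$ for some $\alpha$. Its gradient lines are the rays $\{e^s\mathbf X\}$, so $\tilde x$ is identified with $\bar{\mathbf X}$. The same holds for $\mathbf Y$. Thus the displayed formula is equivalent to a splitting of order one, and claim (2) follows from Theorem 2. $\square$

## E Proofs of Section 6

*Proof of Theorem 3.* Fix $u\in\ker H_x$ and $v\in\ker H_y$, and let $F(r,t)=f(\mathrm{Exp}(ru),\mathrm{Exp}(tv))$. Near the origin, $F_{rr}\ge0\ge F_{tt}$, and both vanish at the origin. Hence $F_{rrtt}(0,0)\ge0\ge F_{ttrr}(0,0)$. Since $F$ is $C^4$, these two derivatives are equal, so both are zero.

Take any $w\in T_{x^*}\mathcal M_x$, and let $u(s)$ be the parallel transport of $u$ along $\mathrm{Exp}(sw)$. The $C^2$ function
$$q(s,t)=\mathrm{Hess}_xf\big(\mathrm{Exp}(sw),\mathrm{Exp}(tv)\big)[u(s),u(s)]$$
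is nonnegative near the origin and vanishes there. Its Hessian at the origin is thus positive semidefinite. Since $q_{tt}(0,0)=F_{rrtt}(0,0)=0$, the off-diagonal entry vanishes too:
$$0=q_{st}(0,0)=(\boldsymbol\nabla_w\mathrm{Hess}\,h_v)[u,u].$$
By polarization, $\boldsymbol\nabla_w\mathrm{Hess}\,h_v$ vanishes on $\ker H_x\times\ker H_x$ for every $w$. Applying (F4) to $h_v$, whose gradient at $x^*$ is $Bv$, proves (3).

Now suppose that no sectional curvature vanishes at $x^*$, and let $W=\ker H_x\cap B(\ker H_y)$. If $0\ne u\in W$, then (3) gives $\langle\mathsf R(u,u')u',u\rangle=0$ for all $u'\in\ker H_x$. This forces $\ker H_x=\mathbb Ru$. So either $W=0$, or $W=\ker H_x$ is a line.

Let $(u,v)\neq0$ be a complex eigenvector of $J$ with eigenvalue $\mathrm i\omega$, where $\omega\ne0$ is real. As in Wang & Chizat (2023), taking the real part of the Hermitian product with $(u,v)$ gives $H_xu=0$ and $H_yv=0$. Then $-Bv=\mathrm i\omega u$ and $B^\dagger u=\mathrm i\omega v$. So $u$ is a nonzero vector in the complexification of $W$, and $BB^\dagger u=\omega^2u$. Hence $W=\ker H_x$ is a line, and this line determines $\omega^2$. This proves claim (1).

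By (6), all eigenvalues of $J$ have nonpositive real part, so claim (2) follows. For claim (3), apply the local form of Lemma 2. The limiting bilinear trajectory has $U\subseteq W$, so it has at most one frequency by Lemma 1(2). It is therefore constant or periodic. $\square$

*Proof of Proposition 2.* In normal coordinates $\xi=(u,v)$ at $z^*$, let $w(0)=0$ and
$$w(u,v)=|u|^4-|v|^4+\epsilon\,|u|^2|v|^2\,\frac{|v|^2-|u|^2}{|u|^2+|v|^2}.$$
This function is smooth away from the origin and homogeneous of degree four, so it is $C^3$.

Consider the Euclidean Hessian in $u$ on the unit sphere. That of the last term is $2\epsilon I$ where $u=0$, so it is positive definite on a neighborhood of this set that does not depend on $\epsilon$. That of the first term is at least $4|u|^2I$. For small $\epsilon$, homogeneity gives $\nabla_u^2w\succeq c|\xi|^2I$ with $c>0$. Symmetrically, $\nabla_v^2w\preceq-c|\xi|^2I$.

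Let $f=\langle u,Bv\rangle+\Lambda w$. The Christoffel symbols are $O(|\xi|)$. So $\mathrm{Hess}_xf$ and $\mathrm{Hess}_yf$ differ from $\Lambda\nabla_u^2w$ and $\Lambda\nabla_v^2w$ by $O(|\xi|^2+\Lambda|\xi|^4)$, with constants independent of $\Lambda$. For large $\Lambda$, the function $f$ is geodesic convex-concave near $z^*$, and it has the required derivatives at $z^*$. $\square$

For the next two proofs we compare the iterates with the flow, as is standard in stochastic approximation (Benaïm, 1999). Since $G$ is $C^1$, there is $C_0\ge1$ such that $\mathrm{dist}(\mathrm{Exp}_z(\eta G(z)),\Phi_\eta(z))\le C_0\eta^2$ for $z\in\mathcal B_{\rho+1}$ and $0\le\eta\le1$. Let $t_n=\sum_{j<n}\eta_j$. If $z_k,\dots,z_{n-1}\in\mathcal B_{\rho+1}$ and the stepsizes are at most one, then Lemma 2(1) and induction give, for every $q\in S$,
$$\mathrm{dist}(z_n,\Phi_{t_n-t_k}(z_k))\le C_0\sum_{j=k}^{n-1}\eta_j^2,\qquad\mathrm{dist}(z_n,q)\le\mathrm{dist}(z_k,q)+C_0\sum_{j=k}^{n-1}\eta_j^2.\tag{9}$$

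*Proof of Theorem 4.* (1) The function $E(t)=\frac12\mathrm{dist}^2(\Phi_t(z),z^*)$ is locally Lipschitz. Wherever it is differentiable, the first variation formula gives $E'(t)=\langle G,\gamma'(1)\rangle$ for any minimizing geodesic $\gamma:[0,1]\to\mathcal M$ from $z^*$ to $\Phi_t(z)$. By (5),
$$\int_0^\infty g(\Phi_t(z))\,dt\le\tfrac12\mathrm{dist}^2(z,z^*).\tag{10}$$

The function $D(z)=\int_0^1g(\Phi_t(z))\,dt$ is analytic and nonnegative, and it vanishes on $S$ by (10). Conversely, suppose $D(z)=0$. Analyticity in $t$ gives $\Phi_t(z)\in K\times L$ for all $t\ge0$. Write $\gamma(s)=\mathrm{Exp}(su,sv)$. By Lemma 3(1), $f(\mathrm{Exp}(su),\mathrm{Exp}(s'v))=ss'\langle u,Bv\rangle$ for $s,s'\in[0,1]$. Hence
$$\langle G,\gamma'(1)\rangle=-\langle u,Bv\rangle+\langle u,Bv\rangle=0.$$
So $E$ is constant and $z\in\mathcal A$, which equals $S$ by (8). The zero set of $D$ is therefore $S$.

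By (F3), $D\ge c\,\mathrm{dist}(\cdot,S)^p$ on the forward invariant ball $\mathcal B_{\rho+1}$. The distance to $S$ is nonincreasing along the flow. Thus, for $z\in\mathcal B_{\rho+1}$ and $n\ge1$,
$$c\,n\,\mathrm{dist}(\Phi_n(z),S)^p\le\sum_{j=0}^{n-1}D(\Phi_j(z))\le\tfrac12(\rho+1)^2.$$
With $\theta=1/p$, this gives $\mathrm{dist}(\Phi_t(z),S)\le C_1t^{-\theta}$ for all $t>0$. After time $t$, the trajectory does not move away from a saddle point nearest to $\Phi_t(z)$. So its limit is within $2C_1t^{-\theta}$ of $\Phi_t(z)$.

(2) Let $\delta=1/C_0$. By (9) with $q=z^*$ and induction, all iterates lie in $\mathcal B_{\rho+1}$. Then (9) and the bound just proved give
$$\mathrm{dist}(z_n,S)\le C_1(t_n-t_k)^{-\theta}+C_0\sum_{j\ge k}\eta_j^2.$$
Letting $n\to\infty$ and then $k\to\infty$ shows that $\mathrm{dist}(z_n,S)\to0$. For $n'>n$, applying (9) with a saddle point nearest to $z_n$ gives
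$$\mathrm{dist}(z_{n'},z_n)\le2\,\mathrm{dist}(z_n,S)+C_0\sum_{j\ge n}\eta_j^2.$$
The sequence is thus Cauchy, with limit in $S$. The last two displays give the stated bound. $\square$

*Proof of Theorem 5.* Since the saddle point is unique, Theorem 1 assigns to each $z$ a bilinear trajectory $\xi(t)$ at $z^*$ with average zero. The set $\Omega(z)$ lies on the sphere of radius $\|\xi(0)\|$. Suppose that there are such trajectories $\xi_n$ with $r_n=\|\xi_n(0)\|\to\infty$.

Along a subsequence, $\xi_n(0)/r_n$ converges to a unit vector $\zeta\perp\ker J_0$. The bilinear trajectory $\zeta(t)=e^{tJ_0}\zeta$ is nonconstant and has average zero. For fixed $s,t\ge0$, we have $\mathrm{Exp}(s\xi_n(t)/r_n)\in K\times L$ once $r_n\ge s$. Since $K\times L$ is closed, $\mathrm{Exp}(s\zeta(t))\in K\times L$. By Lemma 4(b), $f$ splits, a contradiction. So $\rho_0$ exists.

For the second claim, we may assume $\rho\ge\rho_0+1$. The open sets $\{z:\mathrm{dist}(\Phi_t(z),z^*)<\rho_0+\frac13\}$ increase with $t$ and cover $\mathcal M$. By compactness, the set with some $t=T\ge1$ contains $\mathcal B_\rho$.

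Let $\bar\eta=1/(6C_0T)$, $\eta\le\bar\eta$, and $N=\lceil T/\eta\rceil$. Then $C_0N\eta^2\le\frac13$. By (9), a block of $N$ steps starting in $\mathcal B_\rho$ never increases the distance to $z^*$ by more than $\frac13$, and it ends in $\mathcal B_{\rho_0+2/3}\subseteq\mathcal B_\rho$. All blocks after the first therefore stay in $\mathcal B_{\rho_0+1}$. $\square$

## F Proofs of Section 7

*Proof of Proposition 3.* Let $\zeta=\alpha\partial_s+\beta\partial_n$. The hyperboloid coordinates $h=\sinh n$ and $h=\cosh n\cosh s$ satisfy $\mathrm{Hess}\,h=h\,\mathrm{id}$. Also, $\mathrm{Hess}\,s[\zeta,\zeta]=-2\alpha\beta\tanh n$. Hence
$$|\mathrm{Hess}\,s[\zeta,\zeta]|\le\beta^2+\alpha^2\sinh^2n\le\tfrac12\mathrm{Hess}(\sinh^2n)[\zeta,\zeta].\tag{11}$$

(1) Since $\cosh n\cosh s-1\ge s^2/2$, the second term of $P$ contributes at least $\ell(s^2/2)^{\ell-1}\alpha^2$ to $\mathrm{Hess}\,P[\zeta,\zeta]$. We have $|\varphi|\le2$, $|\varphi'|\le1$, and $|\varphi''(s)|\le2\ell s^{2\ell-2}$. Together with (11), this gives $\pm\mathrm{Hess}(\varphi\circ s)\preceq2^\ell\,\mathrm{Hess}\,P$. So $f$ is geodesic convex-concave.

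The origin is a critical point. Any saddle point $(x,y)$ satisfies $f(x,y^*)\le f(x,y)\le f(x^*,y)$. This gives $P(x)+P(y)\le0$, so $(x,y)$ is the origin.

Because $f$ is even in $n_1$ and in $n_2$, the flat plane $n_1=n_2=0$ is invariant. On it, with $r^2=s_1^2+s_2^2$,
$$\dot s_1=-s_2+O(r^{2\ell-1}),\qquad\dot s_2=s_1+O(r^{2\ell-1}).$$
This gives the eigenvalues $\pm\mathrm i$. For $0<r(0)\le1$, it also gives $\dot r\ge-Cr^{2\ell-1}$, and integrating yields the lower bound.

(2) The function is linear in $y$, and (11) gives convexity in $(s,n)$ for $|y|<2$. On the invariant plane $n=0$, the flow is $\dot s=-y$, $\dot y=s$. $\square$
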